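\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\newcommand{\cu}{{\bm i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\TT}{\mathbb T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{property}[thm]{Property}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Square-root laws in cyclic reduction for QBDs\\ with quasiseparable blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the singular values $\sigma_s$ of the off-diagonal submatrices produced by cyclic reduction from nonnegative $k$-quasiseparable $m\times m$ blocks $A_{-1},A_0,A_1$. Let $\eta\ge0$ be a lower bound for the diagonal of $A_{-1}+A_1$. Under the hypotheses of Bini, Massei and Robol, which include invertibility of the symbol for $t^{-1}<|z|<t$, we raise their decay rate $(\log t)/(6k)$ to $\max\{\log t,\frac13\sqrt{\eta\log t}\}/(3k)$. For every Quasi Birth-Death process with $\eta>0$, null recurrent or not, we show that at step $h$ the off-diagonal submatrices of the iterates satisfy $\sigma_s\le m\exp(-cs^2/(km(h+\eta^{-1})))$, with no spectral assumption. Banded examples show that both exponents are optimal up to absolute factors: the first for $\eta,\log t\le1/4$, the second, apart from a power of $m$ in front, for $\eta\le1/2$, $k,s\le m/1000$ and $h\ge2\log_2(24m)$.
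\end{abstract}

\section{Introduction}
Cyclic reduction (CR) began as a direct solver for the discrete Poisson equation \cite{buzbee}. It is now a standard method for the equation $X=A_{-1}+A_0X+A_1X^2$, whose minimal nonnegative solution governs a Quasi Birth-Death (QBD) process with $m\times m$ transition blocks $A_i$ \cite{SMC}. Starting from $A_i^{(0)}=A_i$, it computes
\begin{equation}\label{eq:cr}
\begin{split}
A_{\pm1}^{(h+1)}&=A_{\pm1}^{(h)}S^{(h)}A_{\pm1}^{(h)},\qquad S^{(h)}=(I-A_0^{(h)})^{-1},\\
A_0^{(h+1)}&=A_0^{(h)}+A_1^{(h)}S^{(h)}A_{-1}^{(h)}+A_{-1}^{(h)}S^{(h)}A_1^{(h)}.
\end{split}
\end{equation}
In many models the $A_i$ are banded or, more generally, \emph{$k$-quasiseparable}: every \emph{off-diagonal submatrix}, that is, every submatrix lying strictly below or strictly above the diagonal, has rank at most $k$. The cost of running \eqref{eq:cr} in hierarchical matrix arithmetic depends on how many singular values of the off-diagonal submatrices of the iterates exceed the working accuracy.

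Bini, Massei and Robol \cite[Theorem 4.1]{BMR1} bounded these singular values by a multiple of $t^{-s/(6k)}$, and of $t^{-s/2}$ for tridiagonal blocks. They assume that the $A_i$ are nonnegative, that their sum has spectral radius below $1$, and that $\varphi(z)=I-z^{-1}A_{-1}-A_0-zA_1$ has a bounded inverse for $t^{-1}<|z|<t$. The estimate degenerates as $t\to1$, and they leave the null recurrent case $t=1$ open.

In a later paper \cite{BMR2} the same authors obtained bounds in terms of Zolotarev numbers, by the displacement technique of Beckermann (see \cite{BT}). These bounds require a splitting of the eigenvalues of $\varphi$, and they depend on the location of the eigenvalues and on the conditioning of certain eigenvector matrices. They are very good for favourable spectra, such as that of the Poisson problem; for elliptic problems see also \cite{CDGS}. Kressner, K\"urschner and Massei \cite{KKM} use a related Sylvester equation, again under a splitting assumption. These results do not say how large the numerical rank can be for a process with arbitrary drifts and a small or vanishing spectral gap.

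We answer this question in terms of one number that can be read off the data. Throughout, $\eta$ is any number with
\begin{equation}\label{eq:eta}
0\le\eta\le(A_{-1}+A_1)_{jj},\qquad j=1,\dots,m .
\end{equation}
For a QBD, $\eta>0$ means that in each phase the level can change while the phase does not. This happens, for example, when the level is the length of a queue with its own Poisson arrivals.

Our first result, Theorem~\ref{thm:annulus}, keeps the hypotheses of \cite{BMR1} and replaces the rate $(\log t)/(6k)$ by
\[
\frac1{3k}\max\Big\{\log t,\ \frac13\sqrt{\eta\log t}\Big\}.
\]
The rate is always at least doubled, and for fixed $\eta>0$ the gain is unbounded as $t\to1$. Our main result, Theorem~\ref{thm:main}, needs no annulus. If $A_i\ge0$, the sum $A_{-1}+A_0+A_1$ is stochastic or substochastic, and $\eta>0$, then the off-diagonal submatrices of $A_i^{(h)}$ satisfy
\begin{equation}\label{eq:intro}
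\sigma_s\le m\exp\Big(-\frac{c\,s^2}{km(h+\eta^{-1})}\Big),
\end{equation}
where $c>0$ is an absolute constant. Their rank at accuracy $\epsilon$ is therefore
\[
O\Big(\sqrt{km(h+\eta^{-1})\log(m/\epsilon)}\Big).
\]
One may replace $h$ by the logarithm of a mean exit time of the phase process. If that process is irreducible, this gives a bound uniform in $h$, also for null recurrent QBDs. In the ranges of the parameters stated in Theorem~\ref{thm:sharp}, both exponents are optimal up to absolute factors. For $\eta=0$ and $t=1$ there may be no decay at all.

The proof of \eqref{eq:intro} rests on the principle that a Markov chain needs many states to keep time accurately. Classical forms of this principle are the eigenvalue bound of Dmitriev and Dynkin \cite{DD} and the variance bound of Aldous and Shepp \cite{AS}. We use a form that applies to the whole resolvent of a first passage matrix.

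Section~\ref{sec:cr} collects the facts about CR that we need. Section~\ref{sec:technical} contains lemmas on singular values and on substochastic matrices. The decay bounds are proved in Section~\ref{sec:decay} and the lower bounds in Section~\ref{sec:sharp}. Section~\ref{sec:conclusions} contains some final comments.

\section{Basic properties of cyclic reduction}\label{sec:cr}
The constants $c,c_1,c_2,\dots$, and those implied by $O(\cdot)$, are positive and absolute. Inequalities and moduli of matrices are entrywise, $\TT$ is the unit circle, and $\dist$ is the Euclidean distance. We write $\one$ for the vector of ones, $\one_S$ for the indicator vector of a set $S$, and $\Pi_S=\diag(\one_S)$. A matrix $G$ is \emph{substochastic} if $G\ge0$ and $G\one\le\one$; this includes stochastic matrices. Singular values with index beyond the size of a matrix are zero.

Let $m\ge2$ and $N=2^h$, and put
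\[
A^{(h)}(z)=\sum_{i=-1}^1z^iA_i^{(h)},\qquad \varphi^{(h)}(z)=I-A^{(h)}(z),\qquad \psi^{(h)}(z)=\varphi^{(h)}(z)^{-1}.
\]
We omit the superscript when $h=0$. Fix a partition with square diagonal blocks,
\begin{equation}\label{eq:partition}
\varphi(z)=\begin{bmatrix}I-E(z)&-B(z)\\-C(z)&I-D(z)\end{bmatrix},\qquad
\psi(z)=\begin{bmatrix}\tilde E(z)&\tilde B(z)\\ \tilde C(z)&\tilde D(z)\end{bmatrix},
\end{equation}
and name the blocks of $\varphi^{(h)}$, $\psi^{(h)}$ and $A_i^{(h)}$ accordingly. Every off-diagonal submatrix lies in the block $C$ of such a partition, possibly after reversing the order of the indices. So it suffices to study this block. Whenever the inverses exist,
\begin{equation}\label{eq:Ctilde}
\tilde C(z)=H(z)C(z)\tilde E(z),\qquad H(z)=(I-D(z))^{-1}.
\end{equation}

The following facts are standard \cite{SMC}.

\begin{property}\label{prop:cr}
Let $A_i\ge0$ for $i=-1,0,1$.
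\begin{enumerate}[(a)]
\item If $\rho(A(1))<1$, then CR does not break down, $A_i^{(h)}\ge0$, $\rho(A^{(h)}(1))<1$, and $\psi^{(h)}(z)=\frac1N\sum_{\zeta^N=z}\psi(\zeta)$ for $z\in\TT$.
\item Let $A(1)$ be substochastic. Consider the walk on $\mathbb Z\times\{1,\dots,m\}$ that moves from $(n,j)$ to $(n+i,j')$ with probability $(A_i)_{jj'}$ and is killed with the remaining probability. As long as CR does not break down, $(A_i^{(h)})_{jj'}$ is the probability that, from $(0,j)$, the first visit at a positive time to a level in $N\mathbb Z$ occurs at $(iN,j')$.
\item Let $\norm{D(1)}_\infty<1$ and write $H(z)=\sum_{n\in\mathbb Z}H_nz^n$ on $\TT$. The minimal nonnegative solution $G_D$ of $X=D_{-1}+D_0X+D_1X^2$ satisfies $\norm{G_D}_\infty<1$. Moreover $H_n\ge0$ for all $n$, and $H_{-n}=G_D^nH_0$ for $n\ge0$.
\end{enumerate}
\end{property}

In (b) there is no breakdown if $\eta>0$. Indeed, by induction, for each $j$ one of the entries $(A_{\pm1}^{(h)})_{jj}$ is positive, so that $\norm{A_0^{(h)}}_\infty<1$.

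The number $\eta$ enters our estimates through the next lemma.

\begin{lem}\label{lem:comparison}
Let $A_i\ge0$, $z=e^{x+\cu\theta}$ and $M=\big(1+\eta e^{-|x|}(1-\cos\theta)\big)I-e^{|x|}A(1)$. If $M$ is a nonsingular M-matrix, then $\varphi(z)$ is invertible and $|\psi(z)|\le M^{-1}$. The same holds with $D$, $I-D$ and $H$ in place of $A$, $\varphi$ and $\psi$.
\end{lem}
\begin{proof}
For $i\ne j$ we have $|\varphi_{ij}(z)|\le-M_{ij}$. On the diagonal,
\[
\re\varphi_{jj}(z)=1-A(e^x)_{jj}+(1-\cos\theta)(e^{-x}A_{-1}+e^xA_1)_{jj}\ge M_{jj}.
\]
Now factor out the diagonals of the two matrices and compare the Neumann series term by term.
\end{proof}

\section{Singular values of averages, resolvents and Krylov sequences}\label{sec:technical}

\subsection{Two lemmas on singular values}

\begin{lem}\label{lem:average}
Let $X(w)$, with $\kappa$ columns, and $Y(w)$, with $\kappa$ rows, be analytic for $e^{-\alpha}<|w|<e^{\alpha}$, with $\norm{X(w)}_2\le\delta_X$ and $\norm{Y(w)}_2\le\delta_Y$ there. For any $w_1,\dots,w_N\in\TT$,
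\[
\sigma_s\Big(\frac1N\sum_{l=1}^NX(w_l)Y(w_l)\Big)\le\frac{4\delta_X\delta_Y}{(1-e^{-\alpha})^2}\,e^{-\alpha(s-\kappa)/\kappa}.
\]
\end{lem}
\begin{proof}
The case $s\le\kappa$ is trivial. Otherwise let $n=\lceil(s-\kappa)/(2\kappa)\rceil$, so that $\kappa(2n-1)<s$. The average equals $\mathcal X\mathcal Y$, where $\mathcal X$ is the block row of the $X(w_l)/\sqrt N$ and $\mathcal Y$ is the block column of the $Y(w_l)/\sqrt N$. Define $\mathcal X_n,\mathcal Y_n$ in the same way from the Laurent series truncated to the powers $|j|<n$. Cauchy's estimates give $\norm{\mathcal X-\mathcal X_n}_2\le2\delta_Xe^{-\alpha n}/(1-e^{-\alpha})$, and similarly for $\mathcal Y$.

Let $P_0$ be the orthogonal projector onto the span of the vectors $(w_l^j)_{l=1}^N$, $|j|<n$, and let $P=P_0\otimes I_\kappa$. This span is closed under conjugation, so both $\mathcal X_n(I-P)$ and $(I-P)\mathcal Y_n$ vanish. Therefore
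\[
\mathcal X\mathcal Y-\mathcal XP\mathcal Y=(\mathcal X-\mathcal X_n)(I-P)(\mathcal Y-\mathcal Y_n).
\]
Since $\mathcal XP\mathcal Y$ has rank less than $s$, the claim follows.
\end{proof}

The second lemma concerns matrices of low displacement rank, as in \cite{BT}, but makes no assumption on spectra. Put $\norm M_{\rm c}=\sum_j\max_i|M_{ij}|$.

\begin{lem}\label{lem:displacement}
Let $M=M_0+M_1\in\mathbb C^{m\times m}$ and $p>0$ satisfy
\begin{equation}\label{eq:split}
\norm{M_0}_\infty\le\tfrac18,\qquad\norm{M_1}_\infty\le16,\qquad\norm{M_1}_{\rm c}\le p.
\end{equation}
If $\norm Z_2\le1$ and $V-MVZ$ has rank at most $\kappa$, then for every integer $n\ge1024p$,
\[
\sigma_{n+\kappa}(V)\le2\sqrt m\;2^{-n/\kappa}\sigma_1(V).
\]
\end{lem}
\begin{proof}
Let $\omega_j=p/m+\max_i|(M_1)_{ij}|$ and $q^T=\omega^T(I-4|M_0|)^{-1}$. Then
\[
q\ge\omega,\qquad q^T\one\le4p,\qquad q^T|M_0|\le q^T/4.
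\]
The matrix $\Delta=\diag(\sqrt{q_j})$ has condition number at most $2\sqrt m$. By the Cauchy--Schwarz inequality,
\[
\sum_iq_i|(M_0x)_i|^2\le\frac18\sum_{i,j}q_i|(M_0)_{ij}||x_j|^2\le\frac1{32}\sum_jq_j|x_j|^2,
\]
so $\norm{\Delta M_0\Delta^{-1}}_2\le1/4$. Since $|(M_1)_{ij}|\le q_j$, we also have
\[
\norm{\Delta M_1\Delta^{-1}}_F^2\le\sum_{i,j}q_i|(M_1)_{ij}|\le64p.
\]
Hence the $n$ largest singular values of $M'=\Delta M\Delta^{-1}$ have mean at most $\frac14+\sqrt{64p/n}\le\frac12$, and product at most $2^{-n}$.

Let $V'=\Delta V$; we may assume $\sigma_{n+\kappa}(V')>0$. The rank condition gives $\sigma_{i+\kappa}(V')\le\sigma_i(M'V')$. Horn's inequality $\prod_{i\le n}\sigma_i(M'V')\le\prod_{i\le n}\sigma_i(M')\sigma_i(V')$ \cite[Theorem 3.3.4]{HJ} then yields
\[
\Big(\frac{\sigma_{n+\kappa}(V')}{\sigma_1(V')}\Big)^{\kappa}\le\prod_{i=1}^\kappa\frac{\sigma_{n+i}(V')}{\sigma_i(V')}=\prod_{i=1}^n\frac{\sigma_{i+\kappa}(V')}{\sigma_i(V')}\le2^{-n}.
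\]
Returning to $V$ costs the condition number of $\Delta$.
\end{proof}

\subsection{The resolvent of a substochastic matrix}
In the rest of this section $G$ is an $m\times m$ substochastic matrix with $\rho(G)<1$, and $R(w)=(I-wG)^{-1}$ for $|w|\le1$. Here $m=1$ is allowed.

\begin{lem}\label{lem:basic}
Let $0<|w|<1$ and $d=1-|w|$. Then $d\norm{R(w)}_\infty\le1$, and
\begin{enumerate}[(a)]
\item $\norm{R(w)X}_\infty\le2\norm{R(w/|w|)X}_\infty$ for every matrix $X$;
\item $|R_{ij}(w)|\le|R_{jj}(w)|$ for all $i,j$;
\item $d\sum_j|R_{ij}(w)|\le\re R_{ii}(w)/|R_{ii}(w)|$ for all $i$.
\end{enumerate}
\end{lem}
\begin{proof}
The first bound follows from the Neumann series. With $\omega=w/|w|$ we have $R(w)=(I-(\omega-w)R(w)G)R(\omega)$, which gives (a). The $j$th column $f$ of $R(w)$ satisfies $|f_i|\le|w|\norm f_\infty$ for $i\ne j$, which gives (b) and $R_{jj}\ne0$. The $i$th row $\mu$ satisfies $\mu-e_i^T=w\mu G$. Taking the sum of the moduli of the entries on both sides, we get
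\[
d\sum_j|\mu_j|\le|\mu_i|-|\mu_i-1|.
\]
Now (c) follows from $|\mu_i-1|\ge\re\big((\mu_i-1)\bar\mu_i\big)/|\mu_i|$.
\end{proof}

We pass to the right half-plane by setting
\[
w(\zeta)=\frac{1-\zeta}{1+\zeta},\qquad u_j(\zeta)=R_{jj}(w(\zeta)).
\]
Fix $0<\lambda\le1$. For $0<y<1$ define the set of \emph{slow states}
\[
S(y)=\{j:\ y\,u_j(y)\ge\lambda\}.
\]
Informally, a chain started at a slow state spends there a fraction at least of order $\lambda$ of its first $1/y$ steps. The next lemma shows that time spent in slow states damps oscillations of frequency about $y$. Its use of a quadratic variation follows the idea of \cite{AS}, and its test functions are of the kind used to estimate local times.

\begin{lem}\label{lem:slow}
If $0<y\le\lambda/200$ and $y\le|\theta|\le3y$, then $\norm{R(e^{\cu\theta})\Pi_{S(y)}}_\infty\le c_1/(\lambda y)$.
\end{lem}
\begin{proof}
Since $G$ is real, we may take $\theta>0$. Put $w=e^{\cu\theta}$ and $S=S(y)$. Suppose that
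\[
f=wGf+g,\qquad\norm f_\infty=|f_o|=1,\qquad|g|\le\varepsilon\one_S .
\]
We must show that $\varepsilon\ge\lambda y/c_1$. Since $f=\sum_{l\ge0}(wG)^lg$, the set $S$ can be reached from the state $o$.

Make $G$ stochastic by adding an absorbing state, at which $f=g=0$. Let $r=(1-y)/(1+y)$, so that $r\ge1/2$ and $1-r\ge y$. Let $Q=(I-rG)^{-1}$ and let $\mu$ be row $o$ of $Q$. Then $Q\one=\one/(1-r)$, $\mu\one_S>0$, and $Q_{jj}\ge\lambda/y$ for $j\in S$.

\emph{An energy estimate.} Put $\Gamma_i=\sum_jG_{ij}|f_j-\bar wf_i|^2$ and $v_i=1-|f_i|^2\ge0$. Expanding the square gives $\Gamma_i=v_i-(Gv)_i+2\re(\bar f_ig_i)$. Thus $r\Gamma+(1-r)v\le(I-rG)v+2\varepsilon\one_S$. Multiplying by $\mu$ and using $v_o=0$, we obtain
\begin{equation}\label{eq:energy}
\mu\Gamma\le4\varepsilon\,\mu\one_S,\qquad\mu v\le\frac{2\varepsilon}y\,\mu\one_S .
\end{equation}

\emph{Test functions.} Let $n=\lceil320/\lambda\rceil$, and note that $\theta\le2\pi/n$. Divide $\mathbb R/2\pi\mathbb Z$ into $n$ equal half-open arcs $J_1,\dots,J_n$, and put
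\[
S_a=\{j\in S:\ |f_j|^2\ge\tfrac12,\ \arg f_j\in J_a\}.
\]
Choose smooth functions $0\le\chi_a\le1$, with $|\chi_a'|\le n$, equal to $1$ on $J_a$ and its two neighbours, and vanishing outside the five arcs centred at $J_a$. The mean value $\bar\chi_a$ is at most $5/n$. Let $\phi_a$ be the periodic primitive of $\chi_a-\bar\chi_a$ that vanishes at $0$. Then, pointwise,
\[
|\phi_a|\le10\pi/n,\qquad\sum_a|\phi_a'|\le10,\qquad\sum_a|\phi_a''|\le5n.
\]
Define $\Psi_a(\varrho e^{\cu\vartheta})=\varrho^2\phi_a(\vartheta)$. These functions have Lipschitz gradients and are smooth away from $0$. On the punctured closed unit disc, $\sum_a|\nabla\Psi_a|=O(1)$ and $\sum_a\norm{\nabla^2\Psi_a}_2=O(n)$.

Apply $\Psi_a$ to vectors entrywise and let $\mathcal E_a=|G\Psi_a(f)-\Psi_a(\bar wf)|$. Expand $\Psi_a(f_j)$ around $\bar wf_i$ by Taylor's formula with integral remainder, and average with the weights $G_{ij}$. Since $(Gf)_i-\bar wf_i=-\bar wg_i$, we get
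\begin{equation}\label{eq:taylor}
\sum_a\mathcal E_a\le O(1)\,(\varepsilon\one_S+n\Gamma).
\end{equation}
On the other hand,
\[
\Psi_a(f_i)-\Psi_a(\bar wf_i)=|f_i|^2\int_{\arg f_i-\theta}^{\arg f_i}(\chi_a-\bar\chi_a)\ \ge\ \frac\theta2(\one_{S_a})_i-\frac{5\theta}n .
\]
Consequently
\[
(I-rG)\Psi_a(f)\ge\frac\theta2\one_{S_a}-\mathcal E_a-\frac{5\theta+10\pi(1-r)}n\one .
\]
Multiplying by $Q$ gives
\[
\frac\theta2Q\one_{S_a}\le Q\mathcal E_a+\frac{15+20\pi}n\one\le Q\mathcal E_a+\frac\lambda4\one .
\]

\emph{Removing the constant term.} On $S_a$ the left side is at least $\lambda/2$. So the vector $x=Q(\mathcal E_a-\frac\theta4\one_{S_a})$ is nonnegative on $S_a$. Outside $S_a$ it satisfies $x_i\ge r(Gx)_i$, so it cannot have a negative minimum there. Hence $x\ge0$, and in particular $\frac\theta4\mu\one_{S_a}\le\mu\mathcal E_a$.

A state of $S$ that belongs to no $S_a$ has $v_j>1/2$. By \eqref{eq:energy} and \eqref{eq:taylor},
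\[
\mu\one_S\le\frac4\theta\sum_a\mu\mathcal E_a+2\mu v\le O\Big(\frac{n\varepsilon}y\Big)\,\mu\one_S .
\]
Dividing by $\mu\one_S$ completes the proof.
\end{proof}

The other states contribute little on average over all frequencies.

\begin{lem}\label{lem:fast}
Let $0<\phi<\pi/2$ and $b_j(y)=\im\big(e^{\cu\phi}u_j(ye^{\cu\phi})\big)$. Then $b_j\ge0$, and the function $b(y)=\sum_{j\notin S(y)}b_j(y)$ satisfies $\int_0^1b(y)\,dy\le\pi\lambda m$.
\end{lem}
\begin{proof}
The rational function $u_j$ is bounded on the closed right half-plane and real on the positive axis. Its real part is nonnegative by Lemma~\ref{lem:basic}(c). Poisson's formula at real points, followed by analytic continuation, gives
\[
u_j(\zeta)=\int_{\mathbb R}\frac{\zeta}{\xi^2+\zeta^2}\,d\mu_j(\xi)\quad(\re\zeta>0),\qquad d\mu_j=\frac1\pi\re u_j(\cu\xi)\,d\xi\ge0 .
\]
Hence
\[
b_j(y)=\int\frac{y\xi^2\sin2\phi}{|\xi^2+y^2e^{2\cu\phi}|^2}\,d\mu_j=\frac12\int\frac{\partial}{\partial y}\arg(\xi^2+y^2e^{2\cu\phi})\,d\mu_j\ \ge0 .
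\]
Since $\arg(\xi^2+Y^2e^{2\cu\phi})\le\pi\min\{1,Y^2/\xi^2\}\le2\pi Y^2/(\xi^2+Y^2)$, it follows that $\int_0^Yb_j\le\pi Yu_j(Y)$. If the set $\{y\in(0,1):j\notin S(y)\}$ is not empty, take its supremum as $Y$. Then $Yu_j(Y)\le\lambda$, so the integral of $b_j$ over this set is at most $\pi\lambda$. Now sum over $j$.
\end{proof}

\subsection{Approximation of Krylov sequences}

\begin{lem}\label{lem:krylov}
Suppose that $\norm{R(1)}_\infty\le T_0$ and $\norm{R(e^{\cu\theta})}_\infty\le1/(\eta_0\theta^2)$ for $0<|\theta|\le\pi$, where $0<\eta_0\le1$. Let $U\in\mathbb R^{m\times\kappa}$ be such that all entries of $R(w)U$, $w\in\TT$, have modulus at most $1$. For all $0<\lambda\le1$ and $\ell\ge1$ there is a subspace $W\subseteq\mathbb C^m$ with
\[
\dim W=O\Big(\lambda m+\frac{\kappa\ell}{\lambda}\big(\eta_0^{-1}+\log T_0\big)\Big)
\]
such that $\sum_{n\ge0}\dist(G^nu,W)\le9m^42^{-\ell}$ for every column $u$ of $U$.
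\end{lem}
\begin{proof}
\emph{A single arc.} For a closed arc of $\TT$, let $\mathcal V$ be the set of vectors $R(w)u$, with $w$ in the arc and $u$ a column of $U$. Say that the arc has \emph{cost} $p\ge0$ if there are a matrix $M$ satisfying \eqref{eq:split} and a subspace $\mathcal L$ of dimension at most $2\kappa$ with the following property: for each $v\in\mathcal V$ there is a scalar $\chi$, $|\chi|\le1$, such that $v-\chi Mv\in\mathcal L$.

In this case choose in $\mathcal V$ a basis of its span having maximal volume, and let $V$ be the matrix with these columns. By Cramer's rule, each $v\in\mathcal V$ equals $Vx$ with $\norm x_\infty\le1$. Also $\sigma_1(V)\le m$. Apply Lemma~\ref{lem:displacement} with a diagonal $Z$, with $2\kappa$ and $p+1$ in place of $\kappa$ and $p$, and with $n=\lceil1024(p+1)+2\kappa\ell\rceil$. It shows that $O(p+\kappa\ell)$ leading left singular vectors of $V$ span a subspace within distance $2m^22^{-\ell}$ of every vector of $\mathcal V$.

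We now cover the half-circle $\{w(\cu y):0\le y\le\infty\}$, where $w(\cu y)=e^{-2\cu\arctan y}$, by arcs of small total cost. For $v=R(w)u$, $w\in\TT$ and $|w_0|\le1$, we use the identity
\begin{equation}\label{eq:resolvent}
v=(1-w_0/w)R(w_0)v+(w_0/w)R(w_0)u .
\end{equation}

\emph{Low and high frequencies.} The arc $0\le y\le1/(16T_0)$ has cost $0$: take $w_0=1$ and $M=M_0=R(1)/(8T_0)$.

The part $y\ge\lambda/400$ consists of points $e^{-\cu\theta}$ with $\lambda/400\le\theta\le\pi$. Split this range into dyadic intervals $[\vartheta,\min\{2\vartheta,\pi\}]$, and each of them into $\lceil8/(\eta_0\vartheta)\rceil$ equal pieces. Each piece has cost $0$: take $w_0$ on it and $M=M_0=\eta_0\vartheta^2R(w_0)/8$. There are $O(1/(\eta_0\lambda))$ pieces in all.

\emph{Intermediate frequencies.} Let $\beta=1/256$ and $\epsilon=\lambda\beta\min\{1/2,1/(8c_1)\}$. Cover the remaining values of $y$, if any, by consecutive intervals $\mathcal I=[y_-,(1+\epsilon)y_-]$ with $1/(16T_0)\le y_-<\lambda/400$. Their number is $O((1+\log T_0)/\lambda)$.

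Let $b$ be the function of Lemma~\ref{lem:fast} for $\phi=\pi/2-\epsilon$. In each $\mathcal I$ choose $y$ with $|\mathcal I|\,b(y)\le\int_{\mathcal I}b$. Put $\zeta=ye^{\cu\phi}$ and $w_0=w(\zeta)=(1-d)e^{-\cu\theta}$. We have
\[
1-|w_0|^2=\frac{4y\sin\epsilon}{|1+\zeta|^2},\qquad\tan\theta=\frac{2y\cos\epsilon}{1-y^2},\qquad|w(\cu y')-w_0|\le2|\cu y'-\zeta| .
\]
Since $y\le1/200$ and $\epsilon\le1/512$, it follows that
\[
\epsilon y\le d\le4\epsilon y,\qquad y\le\theta\le3y,\qquad|w(\cu y')-w_0|\le4d\quad(y'\in\mathcal I).
\]
Let $Y=dR(w_0)$, so that $\norm Y_\infty\le1$. Substituting \eqref{eq:resolvent} into itself shows that on this arc we may take $M=16Y^2$, with $\mathcal L$ spanned by the columns of $YU$ and $Y^2U$.

To split $M$, divide the states into three sets: $S=S(y)$; the set $S'$ of those $j\notin S$ with $\re u_j(\zeta)<\beta|u_j(\zeta)|$; and the remaining set $S''$. Lemma~\ref{lem:slow} and Lemma~\ref{lem:basic}(a),(c) give
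\[
\norm{Y\Pi_S}_\infty\le\frac{2c_1d}{\lambda y}\le\beta,\qquad\norm{\Pi_{S'}Y}_\infty\le\beta .
\]
Thus $M_0=16Y(\Pi_S+\Pi_{S'})Y$ has $\norm{M_0}_\infty\le32\beta=1/8$, and $M_1=16Y\Pi_{S''}Y$ has $\norm{M_1}_\infty\le16$. For $j\in S''$,
\[
b_j(y)=\re\big(e^{-\cu\epsilon}u_j(\zeta)\big)\ge(\beta-\epsilon)|u_j(\zeta)|\ge\tfrac\beta2|u_j(\zeta)| .
\]
By Lemma~\ref{lem:basic}(b) and the inequality $d\le8|\mathcal I|$,
\[
\norm{M_1}_{\rm c}\le16\sum_{j\in S''}|Y_{jj}|\le\frac{32\,d}\beta\,b(y)\le\frac{256}\beta\int_{\mathcal I}b .
\]
By Lemma~\ref{lem:fast}, the costs of all these arcs add up to $O(\lambda m)$.

\emph{From values to coefficients.} Let $W$ be the sum of the subspaces attached to all the arcs and of their complex conjugates. It has the stated dimension. Let $P$ be the orthogonal projector onto $W^\perp$. As $G$ and $U$ are real, $\norm{PR(w)u}_2\le2m^22^{-\ell}$ on the whole of $\TT$.

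Each entry $f(w)=\sum_nf_nw^n$ of $PR(w)u=\sum_nw^nPG^nu$ is a rational function of degree at most $m$ with no poles in the closed unit disc. For such a function Hardy's inequality \cite[Section 3.6]{duren} gives $\sum_{n\ge1}|f_n|\le\frac12\int_\TT|f'||dw|$, and Spijker's lemma \cite{spijker} gives $\int_\TT|f'||dw|\le2\pi m\max_\TT|f|$. Summing over the entries,
\[
\sum_n\norm{PG^nu}_2\le m(1+\pi m)\,2m^22^{-\ell}\le9m^42^{-\ell}.\qedhere
\]
\end{proof}

\section{Decay of the singular values}\label{sec:decay}

\subsection{Exponential decay in $\psi^{(h)}(z)$}
The hypotheses of the following theorem are those of \cite[Theorem 4.1]{BMR1}, and the value $\eta=0$ is allowed. The starting point \eqref{eq:Ctilde} and the bound for $H$ on the annulus are taken from the proof given there.

\begin{thm}\label{thm:annulus}
Assume that
\begin{enumerate}[(i)]
\item the $A_i$ are nonnegative and $\rho(A(z))<1$ for $z\in\TT$;
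\item the $A_i$ are $k$-quasiseparable and $\norm{A_i}_2\le L$;
\item for some $t>1$, $\varphi(z)$ is invertible with $\norm{\psi(z)}_2\le\delta$ for $t^{-1}<|z|<t$.
\end{enumerate}
Let $\eta$ satisfy \eqref{eq:eta} and put $\alpha=\max\{\log t,\frac13\sqrt{\eta\log t}\}$. Then for all $h\ge0$, $s\ge1$ and $z\in\TT$,
\[
\sigma_s(\tilde C^{(h)}(z))\le\frac{16Lt\delta^2}{(1-e^{-\alpha})^2}\,e^{-\alpha(s-\kappa)/\kappa},\qquad\kappa=3k .
\]
If the $A_i$ are tridiagonal, the bound holds with $\kappa=1$.
\end{thm}
\begin{proof}
Put $\tau=\log t$ and note that $\eta\le\rho(A(1))<1$. Define
\[
a(\theta)=\max\{\tau,\ \eta(1-\cos\theta)/3\},\qquad\Omega=\{e^{x+\cu\theta}:\ |x|<a(\theta)\}.
\]
We claim that $H$ and $\tilde E$ are analytic on $\Omega$, with norms at most $\delta$.

For $t^{-1}<r<t$ we have $\rho(A(r))\ne1$, by (iii) and the Perron--Frobenius theorem. Hence $\rho(A(r))<1$ by continuity. Comparing Neumann series gives $|H(z)|\le\tilde D(|z|)$, which proves the claim for $|x|<\tau$. If instead $|x|\le\eta(1-\cos\theta)/3\le2/3$, then
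\[
e^{|x|}(e^{|x|}-1)\le3|x|\le\eta(1-\cos\theta).
\]
So the matrix of Lemma~\ref{lem:comparison} satisfies $M\ge e^{|x|}\varphi(1)$. That lemma gives $|\psi(z)|\le\psi(1)$ and $|H(z)|\le H(1)\le\tilde D(1)$, and the claim is proved.

Let $\Phi$ map $\Omega\cap\{|z|>1\}$ conformally onto an annulus $1<|w|<e^{\alpha_0}$, with $\TT$ corresponding to $\TT$. By reflection, $\Phi$ maps $\Omega$ onto $e^{-\alpha_0}<|w|<e^{\alpha_0}$. We estimate $\alpha_0$ in the classical way, by Dirichlet's principle: $2\pi/\alpha_0$ is the least Dirichlet integral of a function equal to $0$ for $x=0$ and to $1$ for $x=a(\theta)$. The function $\min\{x/\tau,1\}$ shows that $\alpha_0\ge\tau$. If $\eta>0$, use $x/a(\theta)$. Since $|a'|\le1/3$, we get
\[
\frac{2\pi}{\alpha_0}\le\int_{-\pi}^\pi\frac{1+a'(\theta)^2/3}{a(\theta)}\,d\theta
\le\frac{28}{27}\int_{\mathbb R}\frac{d\theta}{\max\{\tau,\,2\eta\theta^2/(3\pi^2)\}}
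=\frac{28}{27}\cdot\frac{2\pi\sqrt6}{\sqrt{\eta\tau}}\le\frac{6\pi}{\sqrt{\eta\tau}} .
\]
Thus $\alpha_0\ge\alpha$.

Let the columns of $Q$ be an orthonormal basis of the sum of the ranges of $C_{-1},C_0,C_1$. There are at most $\kappa$ of them. By \eqref{eq:Ctilde}, $\tilde C=XY$ with $X=HQ$ and $Y=Q^*C\tilde E$. On $\Omega$ we have $|z|^{\pm1}\le2t$, so $\norm X_2\le\delta$ and $\norm Y_2\le4Lt\delta$. By Property~\ref{prop:cr}(a), it remains to apply Lemma~\ref{lem:average} to $X\circ\Phi^{-1}$ and $Y\circ\Phi^{-1}$ at the points $\Phi(\zeta)$ with $\zeta^N=z$.
\end{proof}

\subsection{Gaussian decay in the Markovian case}
For substochastic $A(1)$ define
\[
T=\Big\lVert\sum_{n\ge0}D(1)^n\Big\rVert_\infty\in[1,\infty].
\]
This is the largest mean time that the phase process needs to leave the second group of indices in \eqref{eq:partition}. It is finite whenever $A(1)$ is irreducible, whatever the drift of the level.

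\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $A_{-1},A_0,A_1$ be nonnegative $k$-quasiseparable $m\times m$ matrices whose sum is substochastic, and let \eqref{eq:eta} hold with $\eta>0$. For $h\ge0$ put
\[
\Lambda=\eta^{-1}+\min\{h,\log T\}.
\]
If $K$ is one of $C_{-1}^{(h)}$, $C_0^{(h)}$, $C_1^{(h)}$, or is $C^{(h)}(z)$ with $z\in\TT$, then
\[
\sigma_s(K)\le m\exp\Big(-\frac{c\,s^2}{km\Lambda}\Big),\qquad s\ge1 .
\]
\end{thm}
\begin{proof}
We treat $K=\sum_ia_iC_i^{(h)}$ with arbitrary $|a_i|\le1$. Multiplying all blocks by $q<1$ replaces $\eta$ by $q\eta$ and does not increase $T$, and the iterates are continuous as $q\to1$. We may therefore assume $\norm{A(1)}_\infty<1$. Fix $0<\lambda\le1$ and $\ell\ge1$.

Among the columns of $[C_{-1},C_0,C_1]$ choose a basis of its range with maximal volume, and let $U$ be the matrix of these $\kappa\le3k$ columns. If $\kappa=0$ then $K=0$, so let $\kappa\ge1$. By Cramer's rule, $C_i=UV_i$ where the entries of $V_i$ have modulus at most $1$. Each column $u$ of $U$ satisfies $0\le u\le C(1)\one\le(I-D(1))\one$, so that
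\begin{equation}\label{eq:exit}
\sum_{n\in\mathbb Z}H_nu=H(1)u\le\one .
\end{equation}

\emph{The Laurent coefficients of $H(z)U$.} The equation for $G_D$ gives the factorization
\[
I-D(z)=(I-D_0-D_1G_D-zD_1)(I-z^{-1}G_D).
\]
Hence $\norm{(I-z^{-1}G_D)^{-1}}_\infty\le3\norm{H(z)}_\infty$ on $\TT$. We have $\norm{H(1)}_\infty=T$, and Lemma~\ref{lem:comparison} with $x=0$ gives
\[
\norm{H(e^{\cu\theta})}_\infty\le\frac1{\eta(1-\cos\theta)}\le\frac{\pi^2}{2\eta\theta^2},\qquad 0<|\theta|\le\pi .
\]
In view of Lemma~\ref{lem:basic}(a), the matrix $G=e^{-1/N}G_D$ satisfies the hypotheses of Lemma~\ref{lem:krylov} with $\eta_0=\eta/30$ and $T_0=\min\{3T,2N\}$. By Property~\ref{prop:cr}(c) and \eqref{eq:exit}, we may take $H_0U$ as the matrix of starting vectors. Note that $H_{-n}u=e^{n/N}G^nH_0u$ for $n\ge0$. The coefficients with positive index are handled by exchanging $D_{-1}$ and $D_1$. Adding the two subspaces, we obtain $W$ such that, for every column $u$ of $U$,
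\begin{equation}\label{eq:W}
\dim W=O(\lambda m+k\ell\Lambda/\lambda),\qquad\sum_{|n|\le N}\dist(H_nu,W)=O(m^42^{-\ell}).
\end{equation}

\emph{A boundary value problem for $K$.} Let $h\ge1$ and let $f$ be a vector with $\norm f_2\le1$, indexed by the first group of phases. Assign the boundary values $a_i(f,0)$ to the level $iN$, $i=-1,0,1$. For $|n|\le N$ let $x_n\in\mathbb C^m$ be the expected boundary value at the first visit, at a time $\ge0$, of the walk to $N\mathbb Z$, starting from level $n$. Killed paths contribute zero. Then $\norm{x_n}_\infty\le1$.

Split $x_n=(x_n',x_n'')$ according to \eqref{eq:partition}. For $|n|<N$ put $g_n=\sum_iC_ix'_{n+i}$. This vector is a combination of the columns of $U$ with coefficients of modulus at most $3m$. We have $x''_{-N}=x''_0=x''_N=0$. Conditioning on the first step and using Property~\ref{prop:cr}(b), we find
\begin{equation}\label{eq:bvp}
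Kf=g_0+D_1x_1''+D_{-1}x_{-1}'',\qquad x_n''=g_n+\sum_iD_ix''_{n+i}\quad(0<|n|<N).
\end{equation}
Since $(I-D(z))H(z)=I$, the vectors
\[
y_n=\sum_{l=1}^{N-1}H_{l-n}g_l,\qquad0\le n\le N,
\]
satisfy the same recurrence as $x_n''$ for $0<n<N$. So $x_n''-y_n$ solves the homogeneous recurrence, and
\[
x_1''=y_1-P_0y_0-P_Ny_N .
\]
Here $P_0$ and $P_N$ contain the probabilities that the walk with blocks $D_i$, started at level $1$, leaves the strip $0<n<N$ through level $0$ and through level $N$. They are substochastic and independent of $f$.

By \eqref{eq:W}, each $y_n$ is within distance $O(m^62^{-\ell})$ of $W$. Therefore $x_1''$ is within distance $m^{O(1)}2^{-\ell}$ of $W+P_0W+P_NW$. The same argument applies to $x_{-1}''$. By \eqref{eq:bvp}, $Kf$ is within distance $m^{O(1)}2^{-\ell}$ of a subspace that has dimension at most $\kappa+6\dim W$ and does not depend on $f$. For $h=0$ this is trivially true, because $K$ has rank at most $\kappa$. We have shown that, for some $c_2,c_3\ge1$,
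\begin{equation}\label{eq:almost}
\sigma_s(K)\le m^{c_3}2^{-\ell}\qquad\text{whenever}\quad s>c_2(\lambda m+k\ell\Lambda/\lambda).
\end{equation}

\emph{Choice of the parameters.} Given $s\le m$, take
\[
\lambda=\frac s{3c_2m},\qquad\ell=\frac{s^2}{9c_2^2\,km\Lambda}.
\]
Since $\norm K_\infty\le1$, we always have $\sigma_s(K)\le\sqrt m$. The bound $\sigma_s(K)\le m^{c_3}2^{-\ell}$ follows from this if $\ell<1$, and from \eqref{eq:almost} if $\ell\ge1$. The geometric mean of the two bounds, with weight $1/(2c_3)$ on the latter, gives $\sigma_s(K)\le m\,2^{-\ell/(2c_3)}$.
\end{proof}

\begin{rem}
For $(a_{-1},a_0,a_1)=(0,1,0)$, the proof gives the same estimate for the linear map $f\mapsto x_1''$. As $h\to\infty$ this map tends to the lower left block of the first passage matrix from level $1$ to level $0$, which is the minimal nonnegative solution of $X=A_{-1}+A_0X+A_1X^2$. So, if $T<\infty$, that block obeys the bound of Theorem~\ref{thm:main} with $\Lambda=\eta^{-1}+\log T$.
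\end{rem}

A diagonal scaling transfers the result to the setting of \cite{BMR1}, with hypothesis (iii) removed.

\begin{cor}
Let the $A_i$ be nonnegative and $k$-quasiseparable, with $\rho(A(1))<1$ and $\eta>0$. Put $\delta_0=\norm{\psi(1)}_2$. Then for all $h\ge0$, $s\ge1$ and $z\in\TT$,
\[
\sigma_s(\tilde C^{(h)}(z))\le m^{3/2}\delta_0^3\exp\Big(-\frac{c\,s^2}{km\,(\eta^{-1}+\log(\sqrt m\,\delta_0))}\Big).
\]
\end{cor}
\begin{proof}
The entries of $v=\psi(1)\one$ lie between $1$ and $\sqrt m\,\delta_0$, and $A(1)v=v-\one$. So the blocks $\diag(v)^{-1}A_i\diag(v)$ satisfy the hypotheses of Theorem~\ref{thm:main} with the same $k$ and $\eta$, and with $T\le\sqrt m\,\delta_0$. CR commutes with this similarity, and undoing it costs a factor $\sqrt m\,\delta_0$. Finally, $\tilde C^{(h)}=(I-D^{(h)})^{-1}C^{(h)}\tilde E^{(h)}$. On $\TT$ the outer factors are dominated entrywise by blocks of $\psi^{(h)}(1)\le\psi(1)$, so their norms are at most $\delta_0$.
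\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}

\subsection{A family of tridiagonal examples}
Let $p_1,\dots,p_M\in(0,1]$, and consider $2M$ phases in the order $e_M,\dots,e_1,d_1,\dots,d_M$. In phase $d_i$ or $e_i$, the walk passes to the preceding phase of this list with probability $p_i$, and otherwise keeps its phase. On leaving $e_M$ it is killed. Every step from a phase $e_i$ lowers the level by one. Every step from a phase $d_i$ raises it by one, except the step from $d_1$ to $e_1$, which leaves it unchanged. The blocks are tridiagonal, and \eqref{eq:eta} holds with $\eta=1-\max_ip_i$.

Let $\Theta_i$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with parameters $p_1,\dots,p_i$. From $(0,d_i)$ the walk enters phase $e_1$ at level $\Theta_i-1$. After $l-1$ further steps it is in phase $e_j$ with probability $\Pr(\Theta_j=l)/p_j$. By Property~\ref{prop:cr}(b), the block $C_0^{(h)}$ with rows $d_i$ and columns $e_j$ is, up to the order of its columns,
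\begin{equation}\label{eq:KN}
(K_N)_{ij}=\frac1{p_j}\sum_{l=1}^N\Pr(\Theta_i=l)\Pr(\Theta_j=l).
\end{equation}
We use this formula for every $N\le\infty$. If all $p_i=1$ and $N\ge M$, then $K_N=I$. So the assumption $\eta>0$ cannot simply be dropped from Theorem~\ref{thm:main}.

\begin{lem}\label{lem:lower}
Let $J,\nu\ge1$ and $b\ge11$ be integers, $n=2b\nu$ and $M=Jn$. Let $0<\epsilon_1\le1$, $\epsilon_q=\epsilon_1e^{-16(q-1)}$ and $\gamma=1-\epsilon_J$, and put $p_i=\epsilon_q$ for $(q-1)n<i\le qn$. If $N\ge24M/\epsilon_J$ and $s\le J\nu/2$, then
\[
\sigma_s(K_N)\ge\frac{\exp(-4800\,\gamma\nu^2/n)}{2\sqrt M\,(8n)^{10}} .
\]
\end{lem}
\begin{proof}
Put $\beta=\max\{120\gamma/b^2,\ \log(8n)/n\}\le1$, $\ell=n\beta$ and $r=J\nu$. Then
\[
\log(8n)\le\ell\le480\gamma\nu^2/n+\log(8n).
\]
We bound a principal minor of $K_\infty$ of order $r$ from below. The generating function $F_i$ of $\Theta_i$ is a product of $i$ factors, one for each $p_l$ with $l\le i$. The factor $f_q$ for the parameter $\epsilon_q$ is given by $1/f_q(w)=1+(w^{-1}-1)/\epsilon_q$, and $|f_q|\le1$ on the unit disc.

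For $q=1,\dots,J$ and $a=1,\dots,\nu$ define
\[
\xi_a=\exp\Big(\beta+\frac{2\pi\cu a}{b\nu}\Big),\qquad w_{q,a}^{-1}=1+\epsilon_q(\xi_a-1).
\]
Then
\[
|w_{q,a}|^{-2}=(1-\epsilon_q+\epsilon_qe^\beta)^2-2\epsilon_q(1-\epsilon_q)e^\beta(1-\cos\arg\xi_a)\ge1+2\epsilon_q\beta-\frac{12\pi^2\gamma\epsilon_q}{b^2}\ge1+\epsilon_q\beta .
\]
So $1-|w_{q,a}|^2\ge\epsilon_q\beta/2$. Moreover $1/f_{q'}(w_{q,a})=1+x(\xi_a-1)$ with $x=e^{16(q'-q)}$, and the triangle inequality gives
\begin{equation}\label{eq:factors}
|f_{q'}(w_{q,a})|\ge e^{-2x\beta}\quad(q'<q),\qquad|f_{q'}(w_{q,a})|\le\frac1{1+x\beta}\le x^{-\beta}\quad(q'>q).
\end{equation}

Let $\mathcal J$ be the set of indices $i=(q'-1)n+b(\nu+j)$, with $1\le q'\le J$ and $1\le j\le\nu$. Consider the $r\times r$ matrix $\mathcal F=(F_i(w_{q,a}))$, $i\in\mathcal J$, divided into $\nu\times\nu$ blocks $\mathcal F_{q'q}$. The entries of a diagonal block are
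\[
e^{-\beta b(\nu+j)}\cdot e^{-2\pi\cu aj/\nu}\cdot\prod_{q''<q}f_{q''}(w_{q,a})^n .
\]
This is a Fourier matrix with scaled rows and columns. By \eqref{eq:factors}, the row factors and the column factors all have modulus at least $e^{-\ell}$. Hence $\sigma_{\min}(\mathcal F_{qq})\ge e^{-2\ell}$.

The entries of $\mathcal F_{q'q}$ have modulus at most $1$ for $q'<q$. For $q'>q$ they have modulus at most $e^{-8\ell(q'-q)}$, because $F_i$ contains at least $n/2$ factors $f_{q'}$. Multiply each block $\mathcal F_{q'q}$ by $e^{4\ell(q'-q)}$. This is a similarity, and after it the part outside the diagonal blocks has norm at most $2\nu\sum_{j\ge1}e^{-4\ell j}\le e^{-2\ell}/2$. Therefore $|\det\mathcal F|\ge(e^{-2\ell}/2)^r$.

In the Hardy space $H^2$ we have $(K_\infty)_{ij}=\langle F_i,F_j\rangle/p_j$, and $\sqrt{1-|w|^2}\,F_i(w)$ is the inner product of $F_i$ with a unit vector depending only on $w$. The Cauchy--Schwarz inequality for Gram determinants and Hadamard's inequality give
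\[
\det K_\infty[\mathcal J,\mathcal J]\ge|\det\mathcal F|^2\prod_{q,a}\frac{1-|w_{q,a}|^2}{\epsilon_q}\ge\Big(\frac{\beta e^{-4\ell}}8\Big)^r\ge e^{-5\ell r}.
\]
So $\sigma_1\cdots\sigma_r\ge e^{-5\ell r}$ for the singular values of $K_\infty$. This matrix is substochastic, so $\sigma_1\le\sqrt M$. Since $s\le r/2$, we deduce $\sigma_s(K_\infty)\ge M^{-1/2}e^{-10\ell}$.

Finally, $K_\infty-K_N$ is nonnegative with row sums at most $\Pr(\Theta_M>N)$. At $w^{-1}=1-\epsilon_J/2$ every $f_q$ is at most $2$, so Markov's inequality gives $\Pr(\Theta_M>N)\le2^Me^{-N\epsilon_J/2}\le2^Me^{-12M}$. As $\ell\le M$, it follows that $\norm{K_\infty-K_N}_2\le\frac12M^{-1/2}e^{-10\ell}$.
\end{proof}

\subsection{Optimality of the exponents}

\begin{thm}\label{thm:sharp}
There is an absolute constant $c_4$ such that the following statements hold.
\begin{enumerate}[(a)]
\item Let $0<\eta\le1/2$, $1\le k,s\le m/1000$ and $h\ge2\log_2(24m)$. There are nonnegative $m\times m$ blocks of bandwidth $k$, with stochastic sum and satisfying \eqref{eq:eta}, and a partition \eqref{eq:partition}, such that
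\[
\sigma_s(C_0^{(h)})\ge m^{-c_4}\exp\Big(-\frac{c_4s^2}{km(h+\eta^{-1})}\Big).
\]
\item Fix $k\ge1$, $0\le\eta\le1/4$ and $0<\log t\le1/4$. Let $\Sigma_s$ be the supremum of $\sigma_s(\tilde C^{(h)}(1))$ over all $m$ and $h$, all partitions, and all blocks satisfying the hypotheses of Theorem~\ref{thm:annulus} with $L=1$ and $\delta=1/(1-t^{-1})$. Then, with $\alpha$ as in that theorem,
\[
\liminf_{s\to\infty}s^{-1}\log\Sigma_s\ge-c_4\,\alpha/k .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(a) First let $k=1$, assuming only $s\le m/200$. If $\eta^{-1}\ge h$, take $J=1$ and $\epsilon_1=1-\eta$, so that $\gamma=\eta$. Otherwise take $J=\lceil\min\{h,m\}/200\rceil$ and $\epsilon_1=1/2$. In both cases put
\[
\nu=\lceil2s/J\rceil,\qquad b=\lfloor(m-1)/(4J\nu)\rfloor .
\]
Since $J\nu\le2s+J\le m/50$, we have $b\ge11$, $n\ge m/(4J)$ and $2M<m$. Also $24M/\epsilon_J\le24m\,e^{0.08h}\le2^h$. Thus Lemma~\ref{lem:lower} applies, with
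\[
\frac{\gamma\nu^2}n\le\frac{32\gamma s^2}{Jm}+1=O\Big(\frac{s^2}{m(h+\eta^{-1})}+1\Big).
\]
Place $m-2M$ further phases before $e_M$, each with $(A_{-1})_{jj}=1$, and let the walk enter the last of them instead of being killed. The sum of the blocks is now stochastic, and $K_N$ is a submatrix of $C_0^{(h)}$.

For general $k$, apply this construction with $\lfloor m/k\rfloor$ and $\lceil s/k\rceil$ in place of $m$ and $s$. Then take the blocks $A_i\otimes I_k$ and complete them to size $m$ by phases with $(A_{-1})_{jj}=1$. The bandwidth is $k$ and each singular value is repeated $k$ times, which gives the bound.

(b) By the same Kronecker product it suffices to treat $k=1$. Let $\tau=\log t$ and $\gamma=2\max\{\eta,\tau\}\le1/2$. Take the example of Lemma~\ref{lem:lower} with
\[
J=1,\qquad\epsilon_1=1-\gamma,\qquad\nu=2s,\qquad b=\lceil11\sqrt{\gamma/\tau}\rceil,
\]
and multiply its blocks by $t^{-2}\ge1/2$. Then \eqref{eq:eta} holds. Before this multiplication, the row and column sums of $A(1)$ are at most $1$. So $\norm{A(z)}_2\le t^{-1}$ on the annulus, and the hypotheses of Theorem~\ref{thm:annulus} hold with the stated $L$ and $\delta$.

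The $l$th term of \eqref{eq:KN} is now a positive semidefinite matrix, and it acquires the factor $t^{-2(2l-1)}$. For $2^h\ge48n$ we thus have
\[
\sigma_s(C_0^{(h)})\ge t^{-192n}\sigma_s(K_{48n})\ge n^{-O(1)}e^{-O(\tau n+\gamma s/b)}\ge n^{-O(1)}e^{-O(\alpha s)},
\]
because $n=4bs$ and $\sqrt{\gamma\tau}=O(\alpha)$. As $h\to\infty$, $C_{\pm1}^{(h)}\to0$. Since $B^{(h)}=0$, we have $C^{(h)}=(I-D^{(h)})\tilde C^{(h)}(I-E^{(h)})$, and at $z=1$ the outer factors have norm at most $2\sqrt n$. Hence $\Sigma_s\ge(4bs)^{-O(1)}e^{-O(\alpha s)}$, where $b$ does not depend on $s$.
\end{proof}

Combining Theorem~\ref{thm:main} with Theorem~\ref{thm:sharp}(a) determines the worst-case numerical rank.

\begin{cor}\label{cor:rank}
Let $0<\eta\le1/2$, $1\le k\le m/1000$, $h\ge2\log_2(24m)$ and $0<\epsilon\le m^{-2c_4}$. Consider all nonnegative $k$-quasiseparable $m\times m$ blocks that have stochastic sum and satisfy \eqref{eq:eta}. The largest possible number of singular values above $\epsilon$ in an off-diagonal submatrix of $A_0^{(h)}$ is, up to absolute factors,
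\[
\min\Big\{m,\ \sqrt{km\,(h+\eta^{-1})\log(1/\epsilon)}\Big\}.
\]
\end{cor}

\section{Conclusions}\label{sec:conclusions}
When the diagonal of $A_{-1}+A_1$ is bounded away from zero, a thin annulus of analyticity is much less harmful to CR than the estimate of \cite{BMR1} suggests. The dimension-free decay rate is governed by the square root of its width. For QBDs the annulus is not needed at all, and the numerical rank at step $h$ is $O(\sqrt{km(h+\eta^{-1})\log(m/\epsilon)})$, also in the null recurrent case. In the range of Corollary~\ref{cor:rank} this order is attained by banded blocks.

These are worst-case statements, and we have not optimized the absolute constants. For a given problem with a favourable spectrum the bounds of \cite{BMR2} can be much smaller. Our lower bound on the rank does not cover the first $O(\log m)$ steps, nor accuracies coarser than a fixed negative power of $m$. We leave open the exact order of the rank in those ranges.

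\begin{thebibliography}{99}
\bibitem{AS} D.~Aldous and L.~Shepp. The least variable phase type distribution is Erlang. \emph{Stochastic Models}, 3:467--473, 1987.
\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.
\bibitem{SMC} D.~A. Bini, G.~Latouche, and B.~Meini. \emph{Numerical Methods for Structured Markov Chains}. Oxford University Press, 2005.
\bibitem{BMR1} D.~A. Bini, S.~Massei, and L.~Robol. Efficient cyclic reduction for QBDs with rank structured blocks. arXiv:1601.00861, 2016.
\bibitem{BMR2} D.~A. Bini, S.~Massei, and L.~Robol. On the decay of the off-diagonal singular values in cyclic reduction. \emph{Linear Algebra Appl.}, 519:27--53, 2017. arXiv:1608.01567.
\bibitem{buzbee} B.~L. Buzbee, G.~H. Golub, and C.~W. Nielson. On direct methods for solving Poisson's equations. \emph{SIAM J. Numer. Anal.}, 7:627--656, 1970.
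\bibitem{CDGS} S.~Chandrasekaran, P.~Dewilde, M.~Gu, and N.~Somasunderam. On the numerical rank of the off-diagonal blocks of Schur complements of discretized elliptic PDEs. \emph{SIAM J. Matrix Anal. Appl.}, 31:2261--2290, 2010.
\bibitem{DD} N.~Dmitriev and E.~Dynkin. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10:167--184, 1946.
\bibitem{duren} P.~L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem{KKM} D.~Kressner, P.~K\"urschner, and S.~Massei. Low-rank updates and divide-and-conquer methods for quadratic matrix equations. \emph{Numer. Algorithms}, 84:717--741, 2020. arXiv:1903.02343.
\bibitem{spijker} M.~N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. \emph{BIT}, 31:551--555, 1991.
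\end{thebibliography}

\end{document}
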